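# Kernel methods suffice for predicting arbitrary quantum processes

Claude

*Autonomous unpublished manuscript*

## I. OVERVIEW

A basic task for machine learning (ML) in quantum physics is to predict the outcome of an experiment. An input $x$ specifies a state $\rho(x)$, an unknown process $\mathcal E$ acts on it, and a Pauli observable $Z$ is measured. The goal is to predict $f(x)=\mathrm{tr}(Z\,\mathcal E(\rho(x)))$ for most $x$.

Huang et al. [12] give two guarantees for classical ML in this setting. First, if a quantum ML model achieves error $\epsilon$ with $N_Q$ queries to a process with $m$ output qubits, then a classical model achieves error $\mathcal O(\epsilon)$ with $\mathcal O(mN_Q/\epsilon)$ samples. That classical model searches an exponentially large net. Second, training is efficient if there happens to be a kernel for which a quantity $s(\mathcal T;k)$ is small. The second condition is only shown to be sufficient, and nothing connects it to the first guarantee. We ask whether the two are connected when, as in the first numerical experiment of [12], the encoding $\rho(x)$ is fixed and the evolution after it is unknown.

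i. *Information-theoretic question:* Suppose that some ML model, classical or quantum, learns every process on a given encoding. Must a kernel method do as well? Which encodings admit such a model?

ii. *Computational question:* Can the kernel be evaluated efficiently? Does the answer survive if the model only learns processes with small circuits?

We show that the kernel condition is necessary. If a model learns every process with $N_Q$ queries, then $\mathcal O(N_Q)$ of *its own prediction functions* form a fixed set of features for all processes. Ridge regression on these features achieves error $\mathcal O(\epsilon)$ from $\mathcal O(N_Q/\epsilon)$ single-shot samples. The constants are universal and the sample bound is tight. We then characterize the learnable encodings by the spectrum of one explicit kernel.

For question ii., we show that any polynomial improvement over parameter counting yields a kernel method with polynomially many features. As a concrete example, we determine the leading constant in the exponent of the cost of learning on product encodings.

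## II. INFORMATION-THEORETIC ASPECT

An *ensemble* consists of a finite input set $\mathcal X$, a distribution $\mathcal D$ of full support, and density matrices $\rho(x)$ on a finite-dimensional space. The states may be mixed and entangled. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the real space $L^2(\mathcal D)$. Absorbing the process into the observable $O=\mathcal E^\dagger(Z)$, the possible targets are

$$\mathcal F=\{f_O:\ O=O^\dagger,\ \|O\|\le1\},\qquad f_O(x)=\mathrm{tr}(O\rho(x)).$$

We use the two access models of [12, 13]. Both know the ensemble.

- *Classical* ML models receive independent samples $\mathcal T=\{(x_i,o_i)\}_{i=1}^N$, where $x_i\sim\mathcal D$ and $o_i\in\{\pm1\}$ has conditional mean $f(x_i)$.
- *Quantum* ML models apply the process $N_Q\ge1$ times, adaptively, to registers of their choice in an unlimited quantum memory. They are not restricted to the states $\rho(x)$.

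A model *learns* $\mathcal C\subseteq\mathcal F$ *to error* $\epsilon\in(0,1/2]$ if, for every target $f\in\mathcal C$, it outputs a function $h:\mathcal X\to[-1,1]$ with $\|h-f\|^2\le\epsilon$ with probability at least $2/3$. We only need it to succeed on the channels that measure $\{(I\pm O)/2\}$ and return the outcome. A model that handles all channels does so in particular.

Given features $h_1,\dots,h_M:\mathcal X\to[-1,1]$, kernel ridge regression predicts

$$\hat f(x)=\sum_{i,l=1}^N k(x,x_i)\,(K+I)^{-1}_{il}\,o_l,\qquad k(x,y)=\frac1M\sum_{j=1}^M h_j(x)h_j(y),\tag{1}$$

where $K_{il}=k(x_i,x_l)$. We write $s(\mathcal T;k)=\sum_{i,l}(K+I)^{-1}_{il}f(x_i)f(x_l)$. This is the quantity of [12] for the regularized kernel matrix $K+I$. Normalizing that matrix to have trace $N$ changes $s$ by at most a factor of two.

**Theorem 1.** *Fix any ensemble. Suppose that an ML model $\mathcal A$ learns $\mathcal F$ to error $\epsilon$ with $N_Q$ queries. Then there are $M=\mathcal O(N_Q)$ functions $h_1,\dots,h_M$, each a possible output of $\mathcal A$, such that for every $f\in\mathcal F$ and every $N$,*

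$$\mathbb E_{\mathcal T}\|\hat f-f\|^2\le\mathcal O\Big(\epsilon+\frac MN\Big)\quad\text{and}\quad\mathbb E_{\mathcal T}\,\frac{s(\mathcal T;k)}N\le\mathcal O\Big(\epsilon+\frac MN\Big).\tag{2}$$

*If $\mathcal A$ is classical and uses $N_C\ge1/\epsilon$ samples, one may take $M=\mathcal O(\epsilon N_C\log(1/\epsilon))$. All constants are universal.*

The idea of the proof is as follows. A successful model forces $\mathcal F$ to have a small net. If $\mathcal F$ contained many nearly independent functions, then applying all their observables weakly and with random signs would produce more distinguishable processes than the net allows. So $\mathcal F$ is nearly low-dimensional, and a maximum-volume argument selects the features. Complete proofs are in Section V.

Thus $N=\mathcal O(N_Q/\epsilon)$ samples suffice, and Section V.f gives ensembles on which every classical model needs that many. Against a classical competitor, such as a neural network, ridge regression loses only a constant factor in error and a factor $\log(1/\epsilon)$ in data.

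It is essential that the process is unrestricted. Parities of $n$ bits are learnable from $\mathcal O(n)$ samples, but a subspace approximating all of them to error $1/2$ has dimension at least $2^{n-1}$. Separations of variational models from kernel methods [14] likewise concern restricted families.

Theorem 1 differs from the observation that $f_O$ is linear in $\rho(x)$ [21]. That observation leads to the kernel $\mathrm{tr}(\rho(x)\rho(y))$, which is optimal for observables of bounded Frobenius norm [10] but can need exponentially many samples even on product encodings [10, 17].

The closest statistical results concern linear estimators in Gaussian noise [7, 15, 18]. Those of [15, 18] cover images of the operator-norm ball, with losses that grow with the number of qubits. Dimension-free comparisons of entropy and linear widths belong to the theory of cotype 2 [19, 22], and we do not claim that geometric principle as new. Our direct argument also bounds quantum queries, takes the features from the model itself, and extends to circuits of bounded size.

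We now identify the learnable ensembles. Let $\bar\rho=\mathbb E_x\rho(x)$, restrict to its support, and define

$$p(x,y)=\mathrm{tr}\big(\rho(x)\,\bar\rho^{-1/2}\rho(y)\,\bar\rho^{-1/2}\big),\qquad (Pg)(x)=\mathbb E_y\,p(x,y)g(y).\tag{3}$$

The operator $P$ describes a Markov chain: encode $x$, and try to recover it with the pretty good measurement [9]. Let $R(\epsilon)$ be the number of eigenvalues of $\mathbf 1_GP\mathbf 1_G$ exceeding $\epsilon$, minimized over sets $G\subseteq\mathcal X$ with $\mathcal D(G)\ge1-\epsilon$. This is a threshold rank [1] in which rare inputs may be discarded. For an optimal $G$, let $\phi_1,\dots,\phi_R$ be the corresponding orthonormal eigenfunctions.

**Theorem 2.** *There is a universal $c>0$ such that, for every ensemble:*

*(a) The model*

$$\hat f(x)=\frac1N\sum_{i=1}^N\kappa(x,x_i)\,o_i,\qquad\kappa(x,y)=\sum_{l=1}^{R(\epsilon)}\phi_l(x)\phi_l(y),\tag{4}$$

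*obeys $\mathbb E\|\hat f-f\|^2\le2\epsilon+R(\epsilon)/N$ for all $f\in\mathcal F$.*

*(b) Every quantum ML model that learns $\mathcal F$ to error $c\epsilon^3$ makes at least $cR(\epsilon)$ queries.*

A family of ensembles therefore allows arbitrary processes to be learned from polynomially many samples, at every constant error, if and only if $R(\epsilon)$ is polynomial for every constant $\epsilon$.

Earlier work gave sufficient conditions. Huang, Chen and Preskill [11] treated locally flat ensembles. Chen et al. [6] treated non-classical product ensembles of qubits and asked about more general distributions. Theorem 2 answers that question at the level of sample complexity. The bound of [2] also applies to every ensemble, but it is exponential in a Rényi mutual information, and hence exponential in system size for product encodings. Ranking observables by the spectrum of a channel followed by its recovery map appears in [4].

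## III. COMPUTATIONAL ASPECT

Evaluating the kernel of Theorem 1 requires $2M$ evaluations of functions that $\mathcal A$ outputs. If $\mathcal A$ is a polynomial-time classical model, the kernel is therefore computed by a polynomial-size classical circuit. In this non-uniform sense, the sufficient condition of [12] is necessary for efficient classical learning of $\mathcal F$. The circuit is the same for every process, although we do not claim that it can be found efficiently.

The class $\mathcal F$ includes processes of exponential complexity, but the argument does not need them. Let $\mathcal F_L\subseteq\mathcal F$ contain the functions obtained by adding ancillas in $|0\rangle$, applying at most $L$ two-qubit gates, and measuring $Z$ on one qubit.

**Theorem 3.** *Suppose that $\mathcal A$ learns $\mathcal F_L$ to error $\epsilon$ with $N_Q$ queries and unlimited computation. Set $M=\lceil N_Q/\epsilon\rceil$, and let $\ell$ satisfy $(M+1)(2\ell+1)+2\le L$.*

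*(a) There are $M$ possible outputs of $\mathcal A$ for which (2) holds for all $f\in\mathcal F_\ell$.*

*(b) Let $\beta\in(0,1)$. Draw the target $f$ and the features $h_1,\dots,h_M$ independently from any one distribution on $\mathcal F_\ell$. With probability at least $1-\beta$, the model (1) has expected error $\mathcal O(\epsilon/\beta^2+M/N)$. This remains true if each value $h_j(x)$ is replaced by the mean of $\lceil1/\epsilon\rceil$ fresh measurement shots.*

Parameter counting learns $\mathcal F_L$ to constant error from $\tilde{\mathcal O}(L)$ samples [5]. Suppose that, on some $n$-qubit encoding, any model improves this to $\mathrm{poly}(n)L^{1-a}$ queries for a constant $a>0$. Taking $L$ to be a large enough polynomial, Theorem 3 then covers every polynomial $\ell$ with polynomially many features.

Part (b) is a uniform algorithm and never runs $\mathcal A$. It samples circuits from the prior, measures them on $\rho(x)$, and solves a linear system. If the prior and the states can be generated efficiently, this takes polynomial time on a quantum computer. The result is a projected quantum kernel in the sense of [10].

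## IV. CONCRETE EXAMPLE: PRODUCT ENCODINGS

Let $\rho(x)=\rho_1(x_1)\otimes\cdots\otimes\rho_1(x_n)$, where the $x_i$ are independent and identically distributed and each factor has dimension $q$. Then $P=P_1^{\otimes n}$. Let $\theta$ be the second-largest eigenvalue of $P_1$, counted with multiplicity.

**Theorem 4.** *Assume $0<\theta<1$, and fix an integer $t\ge1$.*

*(a) A kernel model of the form (4) has expected error at most $\theta^{t+1}+(q^2n)^t/N$ for every process.*

*(b) For sufficiently large $n$, every quantum ML model that learns $\mathcal F$ to error $c\,\theta^t/\sqrt t$ makes at least $c\,\theta^t\binom nt/\sqrt t$ queries. Here $c>0$ depends only on the single-site ensemble.*

For fixed small $\epsilon$ and $n\to\infty$, the optimal cost is therefore

$$n^{\frac{\log(1/\epsilon)}{\log(1/\theta)}\ \pm\ \mathcal O(\log\log(1/\epsilon))}\tag{5}$$

for both classical and quantum models. This sharpens the upper bounds $n^{\mathcal O(\log(1/\epsilon))}$ of [6, 11], extends them to arbitrary qudit product ensembles of this form, and matches them against coherent adaptive queries.

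For the six single-qubit stabilizer states, $\theta=1/3$. For two equiprobable pure states with $|\langle\psi_0|\psi_1\rangle|=\gamma$, we get $\theta=\sqrt{1-\gamma^2}$. In this second case, the factor $\theta^t/\sqrt t$ is familiar from the problem of guessing a parity encoded in non-orthogonal states [3].

## V. PROOFS

A *$\delta$-net* of $\mathcal C$ is a subset of $\mathcal C$ within distance $\delta$ of every member. Its *entropy* is the natural logarithm of its size. We write $ff^*$ for the operator $u\mapsto\langle f,u\rangle f$, and $\xi$ for a vector of independent uniform signs.

*a. Learning implies a small net.* The first part of the following lemma is the communication argument of [13]. The second is a local entropy argument as in [23].

**Lemma 1.** *If $\mathcal C$ is learned to error $\epsilon$ with $N_Q$ queries, it has a $2\sqrt\epsilon$-net of entropy at most $3N_Q$. If $\mathcal F$ is learned to error $\epsilon$ from $N_C\ge1/\epsilon$ classical samples, it has a $4\sqrt\epsilon$-net of entropy $\mathcal O(\epsilon N_C\log(1/\epsilon))$.*

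*Proof.* Let $\mathcal N\subseteq\mathcal C$ be a maximal set with pairwise distances greater than $2\sqrt\epsilon$. It is a $2\sqrt\epsilon$-net. Choose the target $U$ uniformly from $\mathcal N$. The model identifies $U$ with probability at least $2/3$, so by Fano's inequality it acquires information at least $\frac23\ln|\mathcal N|-\ln2$.

A query replaces a register $A$ by a classical bit $B$ and leaves the remaining memory $E$ untouched. Hence

$$I(U:EB)=I(U:E)+I(U:B|E)\le I(U:EA)+\ln2 .$$

Other operations cannot increase the information. Therefore $\ln|\mathcal N|\le\frac32(N_Q+1)\ln2\le3N_Q$.

For the second claim, let $u\in\mathcal F$ and $b\ge4\sqrt\epsilon$. Among the members of $\mathcal F$ within $2b$ of $u$, take a maximal set with pairwise distances greater than $b$. The map $f\mapsto(2\sqrt\epsilon/b)(f-u)$ sends this set into $\mathcal F$. The images have norms at most $4\sqrt\epsilon$ and pairwise distances greater than $2\sqrt\epsilon$.

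A sample with target $f$ has relative entropy at most $\|f\|^2$ from a sample with target $0$. Fano's inequality thus bounds the logarithm of the size of the set by $\frac32(16\epsilon N_C+\ln2)$. So every ball of radius $2b$ in $\mathcal F$ is covered by $e^{\mathcal O(\epsilon N_C)}$ balls of radius $b$. Since $\mathcal F$ lies within distance $1$ of $0$, it suffices to halve the radius $\mathcal O(\log(1/\epsilon))$ times. ∎

We use nets through one inequality. Suppose that $\mathcal C$ has a $\delta$-net of entropy at most $H$. For any functions $v_1,\dots,v_J$ and any map $\xi\mapsto f_\xi\in\mathcal C$,

$$\mathbb E_\xi\Big\langle\sum_j\xi_jv_j,\ f_\xi\Big\rangle\le\Big(2H\sup_{u\in\mathcal C}\sum_j\langle v_j,u\rangle^2\Big)^{1/2}+\delta\Big(\sum_j\|v_j\|^2\Big)^{1/2}.\tag{6}$$

To see this, replace $f_\xi$ by a nearest net point. The first term is the standard bound on a maximum of finitely many Rademacher sums. The second bounds the replacement error by Cauchy–Schwarz.

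*b. A small net implies small effective dimension.* For $S\succeq0$ and $\lambda>0$, let $d_\lambda(S)=\mathrm{tr}\,S(S+\lambda)^{-1}$. Inversion reverses the operator order. Hence $d_\lambda$ is monotone, and for $S'\succeq0$,

$$d_\lambda(S+S')\le d_\lambda(S)+\mathrm{tr}\,S'(S+\lambda)^{-1}.\tag{7}$$

**Lemma 2.** *If $\mathcal F$ has a $\delta$-net of entropy at most $H$, then for all $f_1,\dots,f_J\in\mathcal F$,*

$$d_\lambda\Big(\sum_jf_jf_j^*\Big)\le22H+11J\delta^2/\lambda .$$

*Proof.* Put $\eta=\lambda/J$. As in optimal experimental design [16], let $\Sigma$ maximize $\ln\det(\Sigma+\eta)$ over the convex hull of $\{uu^*:u\in\mathcal F\}$, which is compact. Write $A=\Sigma+\eta$ and $r=d_\eta(\Sigma)$. The derivative in the direction $uu^*-\Sigma$ is nonpositive, so

$$\langle u,A^{-1}u\rangle\le r\qquad\text{for all }u\in\mathcal F.\tag{8}$$

Expand $\Sigma=\sum_jp_ju_ju_j^*$ as a finite convex combination, with $u_j=f_{O_j}$. We use a noncommutative Riesz product, a standard device in the theory of cotype and Grothendieck inequalities (see [20]):

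$$W_\xi=\prod_j\big(I+\mathrm i\sqrt{p_j}\,\xi_jO_j\big),\qquad O_\xi=\frac{W_\xi-W_\xi^\dagger}{2\mathrm i\sqrt e}.$$

The $j$th factor has norm at most $\sqrt{1+p_j}\le e^{p_j/2}$. Hence $\|O_\xi\|\le1$ for every $\xi$, and $f_\xi:=f_{O_\xi}$ belongs to $\mathcal F$. Expanding the product gives $\mathbb E[\xi_jf_\xi]=\sqrt{p_j/e}\;u_j$.

Apply (6) with $v_j=\sqrt{p_j}\,A^{-1}u_j$. The left side equals $r/\sqrt e$. On the right side, (8) gives

$$\sum_j\langle v_j,u\rangle^2=\langle u,A^{-1}\Sigma A^{-1}u\rangle\le r,$$

and $\sum_j\|v_j\|^2=\mathrm{tr}\,\Sigma A^{-2}\le r/\eta$. Therefore $r/\sqrt e\le\sqrt{2Hr}+\delta\sqrt{r/\eta}$, which implies $r\le4eH+2e\delta^2/\eta$.

Finally, let $\Sigma'=J^{-1}\sum_jf_jf_j^*$. By (7) and (8),

$$d_\lambda(J\Sigma')=d_\eta(\Sigma')\le d_\eta(\Sigma+\Sigma')\le2r.$$

The claim follows because $8e<22$ and $4e<11$. ∎

The bound passes from targets to the model's outputs. Suppose that $\|h_j-f_j\|^2\le\epsilon$ for each $j$. Then $h_jh_j^*\preceq2f_jf_j^*+2(h_j-f_j)(h_j-f_j)^*$, so (7) gives

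$$d_\lambda\Big(\sum_{j=1}^Jh_jh_j^*\Big)\le2\,d_\lambda\Big(\sum_{j=1}^Jf_jf_j^*\Big)+\frac{2J\epsilon}\lambda.\tag{9}$$

*c. Selecting features and training.* We use the ridge identity, valid for any linear map $T$ between Euclidean spaces:

$$\min_w\ \|y-Tw\|^2+\lambda|w|^2=\lambda\,\langle y,(TT^*+\lambda)^{-1}y\rangle.\tag{10}$$

The next lemma is a determinant exchange argument of the kind used in [8].

**Lemma 3.** *Let $\mathcal G$ be a bounded set of functions such that $d_\lambda(\sum_{j=1}^Mh_jh_j^*)\le M/2$ for all $h_1,\dots,h_M\in\mathcal G$. Then there are $h_1,\dots,h_M\in\mathcal G$ such that every $g\in\mathcal G$ has coefficients $w$ with*

$$\Big\|g-\sum_jw_jh_j\Big\|^2+\lambda|w|^2\le3\lambda .$$

*Proof.* Choose the $h_j$ so that the determinant of $A=\lambda+\sum_jh_jh_j^*$ is at least half its supremum. The numbers $\tau_j=\langle h_j,A^{-1}h_j\rangle$ sum to at most $M/2$, so some $\tau_j\le1/2$. Let $B=A-h_jh_j^*$. The Sherman–Morrison formula gives $\langle h_j,B^{-1}h_j\rangle=\tau_j/(1-\tau_j)\le1$.

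Replacing $h_j$ by $g$ can at most double the determinant. Thus

$$1+\langle g,B^{-1}g\rangle\le2\big(1+\langle h_j,B^{-1}h_j\rangle\big)\le4 .$$

Since $A\succeq B$, we get $\langle g,A^{-1}g\rangle\le3$. Now apply (10). ∎

**Lemma 4.** *For $w\in\mathbb R^M$, let $\Delta=\|f-\sum_jw_jh_j\|^2$. The model (1) obeys*

$$\mathbb E\,s(\mathcal T;k)\le N\Delta+M|w|^2,\qquad\mathbb E\|\hat f-f\|^2\le4\Delta+\frac{4M(1+|w|^2)}{N+1}.$$

*Proof.* The first bound follows from (10) with $T_{ij}=h_j(x_i)$, $y_i=f(x_i)$ and $\lambda=M$.

The second is a leave-one-out estimate, as in [24]. Draw $N+1$ samples. Let $Q=(K+I)^{-1}$ for the enlarged sample, and put $z_i=o_i-y_i$. Let $\hat f_{-i}$ be trained without sample $i$. Block inversion gives

$$f(x_i)-\hat f_{-i}(x_i)=\frac1{Q_{ii}}\Big((Qy)_i+\sum_{l\ne i}Q_{il}z_l\Big),\qquad Q_{ii}\ge\frac1{K_{ii}+1}\ge\frac12 .$$

Given the inputs, the $z_l$ are independent, with mean zero and variance at most one. The conditional expectation of the sum of squared errors is therefore at most

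$$4|Qy|^2+4\,\mathrm{tr}\big[(I-Q)^2\big]\le4\,y^{\mathsf T}Qy+4M,$$

because $0\preceq Q\preceq I$ and $I-Q$ has rank at most $M$. By symmetry, each of the $N+1$ squared errors has expectation $\mathbb E\|\hat f-f\|^2$. The first bound, for $N+1$ samples, finishes the proof. ∎

*Proof of Theorem 1.* Take the radius $\delta\ge\sqrt\epsilon$ and the entropy bound $H$ from the relevant part of Lemma 1. Let $\mathcal G$ consist of the possible outputs of $\mathcal A$ that lie within $\sqrt\epsilon$ of $\mathcal F$. By Lemma 2 and (9), any $M$ members of $\mathcal G$ have effective dimension at most $44H+24M\delta^2/\lambda$. This is at most $M/2$ for $M=\lceil176H\rceil$ and $\lambda=96\delta^2$.

Choose the features by Lemma 3. Every $f\in\mathcal F$ is within $\sqrt\epsilon$ of a member of $\mathcal G$. It therefore has coefficients with

$$|w|^2\le3,\qquad\Big\|f-\sum_jw_jh_j\Big\|^2\le2\epsilon+6\lambda=\mathcal O(\epsilon).\tag{11}$$

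Lemma 4 now gives (2). ∎

*d. Proof of Theorem 2.* For (a), put $\Phi(x)=\bar\rho^{-1/4}\rho(x)\bar\rho^{-1/4}$. Then $p(x,y)=\mathrm{tr}\,\Phi(x)\Phi(y)$, so $P\succeq0$. Also $f_O(x)=\mathrm{tr}(\Phi(x)\,\bar\rho^{1/4}O\bar\rho^{1/4})$, and $\bar\rho^{1/4}O\bar\rho^{1/4}$ has Frobenius norm at most one by Hölder's inequality. Cauchy–Schwarz gives

$$\langle g,f\rangle^2\le\big\|\mathbb E_x\,g(x)\Phi(x)\big\|_F^2=\langle g,Pg\rangle\qquad\text{for all }g\text{ and all }f\in\mathcal F.$$

Let $\Pi$ project onto the span of the $\phi_l$, and set $g=\mathbf 1_Gf-\Pi f$. This function is supported on $G$ and orthogonal to every $\phi_l$. Hence $\|g\|^4=\langle g,f\rangle^2\le\epsilon\|g\|^2$, and

$$\|f-\Pi f\|^2\le\mathcal D(G^c)+\epsilon\le2\epsilon.\tag{12}$$

The model (4) estimates each of the $R(\epsilon)$ coefficients of $\Pi f$ without bias and with variance at most $1/N$. This proves (a).

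For (b), we use the little Grothendieck theorem [20, Section 5]. It states that for every linear map $\Gamma$ from $\ell_\infty(\mathcal X)$ to a real Hilbert space, there is a probability vector $\nu$ with

$$\|\Gamma g\|^2\le\frac\pi2\,\|\Gamma\|_{\infty\to2}^2\sum_x\nu(x)g(x)^2\qquad\text{for all }g.$$

Suppose that $\mathcal F$ is learned to error $c\epsilon^3$. By (11), there is a subspace $V$ of dimension $\mathcal O(N_Q)$ with $\|(I-\Pi_V)f\|^2=\mathcal O(c\epsilon^3)$ for all $f\in\mathcal F$.

If $|g|\le1$ pointwise, then $Pg=f_O$ for $O=\mathbb E_y\,g(y)\bar\rho^{-1/2}\rho(y)\bar\rho^{-1/2}$, and $-I\preceq O\preceq I$. So $\Gamma=(I-\Pi_V)P$ has $\|\Gamma\|_{\infty\to2}^2=\mathcal O(c\epsilon^3)$.

Take the corresponding $\nu$, and let $G=\{x:\nu(x)\le\mathcal D(x)/\epsilon\}$. Then $\mathcal D(G^c)\le\epsilon$, and

$$\|\Gamma\mathbf 1_Gg\|^2\le\mathcal O(c\epsilon^2)\|g\|^2\le\epsilon^2\|g\|^2$$

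for sufficiently small $c$. Thus $\mathbf 1_GP\mathbf 1_G$ is within $\epsilon$ in operator norm of $\mathbf 1_G\Pi_VP\mathbf 1_G$, whose rank is at most $\dim V$. It follows that $R(\epsilon)\le\dim V=\mathcal O(N_Q)$. ∎

*e. Proof of Theorem 3.* We implement the Riesz product as a circuit. Let $J\in\{M,M+1\}$, and let $f_1,\dots,f_J\in\mathcal F_\ell$ come from circuits $U_j$ with measured operators $Z_j$. Put $\tan\alpha=J^{-1/2}$ and

$$W_\xi=\prod_{j=1}^JU_j^\dagger e^{\mathrm i\alpha\xi_jZ_j}U_j=\prod_{j=1}^J\big(\cos\alpha+\mathrm i\xi_j\sin\alpha\;U_j^\dagger Z_jU_j\big).$$

Let $f_\xi(x)$ be the imaginary part of the expectation of $W_\xi$ in $\rho(x)$, with all ancillas in $|0\rangle$. A Hadamard test measures this quantity. Only the $J$ rotations need to be controlled, so it uses at most $J(2\ell+1)+2\le L$ gates. Thus $f_\xi\in\mathcal F_L$. Moreover, $\mathbb E[\xi_jf_\xi]=bf_j$ with

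$$b=\sin\alpha\cos^{J-1}\alpha=J^{-1/2}(1+1/J)^{-J/2}\ge(eJ)^{-1/2}.$$

By Lemma 1, $\mathcal F_L$ has a net with $\delta=2\sqrt\epsilon$ and entropy at most $3N_Q\le J\delta^2$. Let $S=\sum_jf_jf_j^*$, and apply (6) with $v_j=(S+\lambda)^{-1}f_j$. The operator $S(S+\lambda)^{-2}$ has norm at most $1/(4\lambda)$ and rank at most $J$. Since all targets have norm at most one,

$$\frac{d_\lambda(S)}{\sqrt{eJ}}\le\sqrt{\frac{2J\delta^2}{4\lambda}}+\delta\sqrt{\frac J{4\lambda}},\qquad\text{so}\qquad d_\lambda(S)\le4J\sqrt{\epsilon/\lambda}.\tag{13}$$

For (a), take $J=M$ and $\lambda=384\epsilon$. By (9) and (13), the outputs of $\mathcal A$ within $\sqrt\epsilon$ of $\mathcal F_\ell$ satisfy the hypothesis of Lemma 3, since $8/\sqrt{384}+2/384<1/2$. The conclusion follows as in Theorem 1.

For (b), take $J=M+1$ and $\lambda=64\epsilon/\beta^2$. Form $S$ from the target and the $M$ features. By exchangeability and (13), $\tau=\langle f,(S+\lambda)^{-1}f\rangle$ has mean at most $\beta/2$. Hence $\tau\le1/2$ with probability at least $1-\beta$. On this event, the Sherman–Morrison formula and (10) give coefficients with $|w|\le1$ and $\Delta\le\lambda$. Lemma 4 gives the error bound.

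For estimated features, regard the shot outcomes as part of the input in Lemma 4. Given $x$, the estimates are independent and unbiased, with variance at most $\epsilon$. They increase $\Delta$ by at most $\epsilon|w|^2\le\epsilon$. ∎

*f. The sample bound of Theorem 1 is tight.* Fix a constant $C\ge1$, and let $\epsilon$ be small. Take $x$ uniform in $\{1,\dots,D\}$ with $D\ge1/\epsilon$, and let

$$\rho(x)=(1-a)|0\rangle\langle0|+a|x\rangle\langle x|,\qquad a^2=8C\epsilon .$$

A quantum model can query $|0\rangle$ a total of $\lceil6/\epsilon\rceil$ times and each $|x\rangle$ a total of $\lceil48C\rceil$ times. Empirical means then have expected error at most $\epsilon/3$. By Markov's inequality, $N_Q=\mathcal O(D)$.

On the other hand, $\mathcal F$ contains $x\mapsto az_x$ for every sign vector $z$. The Gilbert–Varshamov bound provides $e^{\Omega(D)}$ such functions with pairwise squared distances at least $a^2>4C\epsilon$. Each classical sample carries information at most $a^2$. By Fano's inequality, error $C\epsilon$ requires $\Omega(D/\epsilon)$ samples.

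*g. Proof of Theorem 4.* The operator $P_1$ has rank at most $q^2$. A product eigenfunction of $P_1^{\otimes n}$ with eigenvalue above $\theta^{t+1}$ has at most $t$ nonconstant factors. There are at most $\sum_{j\le t}\binom nj(q^2-1)^j\le(q^2n)^t$ of these. The proof of Theorem 2(a), with $G=\mathcal X$ and threshold $\theta^{t+1}$, gives (a).

For (b), let $\phi$ be a unit eigenfunction of $P_1$ with eigenvalue $\theta$. It has mean zero. Put $\sigma=\mathbb E\rho_1$ and $B=\mathbb E[\phi\rho_1]$, and restrict to the support of $\sigma$. In an eigenbasis of $\sigma$,

$$\theta=\langle\phi,P_1\phi\rangle=\sum_{a,b}\frac{|B_{ab}|^2}{\sqrt{\sigma_a\sigma_b}}.$$

Draw $(a,b)$ with probability proportional to the summand, and set $\zeta=\frac12\ln(\sigma_a/\sigma_b)$. This random variable is symmetric and bounded in absolute value by a constant $z$.

Define a Hermitian operator $\Lambda$ on $t$ sites by $\frac12\{\Lambda,\sigma^{\otimes t}\}=B^{\otimes t}$. With multi-indices $\mathbf a,\mathbf b$ and independent copies $\zeta_i$ of $\zeta$,

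$$F:=\mathrm{tr}(\sigma^{\otimes t}\Lambda^2)=\sum_{\mathbf a,\mathbf b}\frac{2\,|(B^{\otimes t})_{\mathbf{ab}}|^2}{\sigma_{\mathbf a}+\sigma_{\mathbf b}}=\theta^t\,\mathbb E\,\mathrm{sech}(\zeta_1+\dots+\zeta_t).$$

The sum of the first $2\lfloor t/2\rfloor$ terms is distributed as the difference of two independent, identically distributed sums. By Chebyshev's inequality, each lies in $[-2z\sqrt t,2z\sqrt t]$ with probability at least $3/4$. Split this interval into at most $4z\sqrt t+1$ pieces of length at most one. By Cauchy–Schwarz, the two sums fall in the same piece with probability at least $9/(16(4z\sqrt t+1))$. On that event, the full sum has absolute value at most $1+z$. Hence

$$F=\Omega(\theta^t/\sqrt t).\tag{14}$$

Let $D=\binom nt$. For each set $T$ of $t$ sites, let $\phi_T(x)=\prod_{i\in T}\phi(x_i)$, and let $\Lambda_T$ be $\Lambda$ acting on $T$. Put

$$g_\xi=D^{-1/2}\sum_T\xi_T\phi_T,\qquad Y_\xi=D^{-1/2}\sum_T\xi_T\Lambda_T .$$

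Then $\mathbb E_x[g_\xi(x)\rho(x)]=\frac12\{Y_\xi,\bar\rho\}$. For $O_\xi=\mathrm{sign}(Y_\xi)$, it follows that $\langle g_\xi,f_{O_\xi}\rangle=\mathrm{tr}(\bar\rho|Y_\xi|)$.

We have $\mathbb E_\xi\mathrm{tr}(\bar\rho Y_\xi^2)=F$. In the fourth moment, only the three pairings of two sets $T,T'$ survive the average. Disjoint sets contribute $F^2$ for each pairing. At most a fraction $t^2/n$ of the pairs intersect. So for large $n$,

$$\mathbb E_\xi\mathrm{tr}(\bar\rho Y_\xi^4)\le3F^2+3t^2\|\Lambda\|^4/n\le4F^2 .$$

Hölder's inequality, applied to the averaged spectral distribution of $Y_\xi$ in $\bar\rho$, gives $\mathbb E_\xi\mathrm{tr}(\bar\rho|Y_\xi|)\ge\sqrt F/2$.

The functions $\phi_T$ are orthonormal. Lemma 1 and (6) therefore give

$$\sqrt F/2\le\sqrt{6N_Q/D}+2\sqrt\epsilon .$$

For $\epsilon\le F/64$, this forces $N_Q\ge FD/96$. Together with (14), this proves (b). ∎

## VI. CONCLUSION

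When the encoding is fixed and the process is arbitrary, the two guarantees of [12] cover the same problems. Whatever a quantum model can learn with few queries, ridge regression can learn from a number of samples larger by at most $\mathcal O(1/\epsilon)$. The spectrum of the pretty good measurement determines when this is possible. A large advantage in data size over all kernel methods must therefore come from prior knowledge about the process. A computational quantum advantage remains possible, since evaluating the features may require a quantum computer.

We leave two quantitative questions open: whether the factor $\log(1/\epsilon)$ against classical models can be removed, and whether the cube in Theorem 2(b) can be lowered.

---

[1] S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. *J. ACM*, 62(5), 2015.

[2] L. Banchi, J. Pereira, and S. Pirandola. Generalization in quantum machine learning: A quantum information standpoint. *PRX Quantum*, 2:040321, 2021.

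[3] C. H. Bennett, T. Mor, and J. A. Smolin. Parity bit in quantum cryptography. *Phys. Rev. A*, 54:2675, 1996.

[4] C. Bény and T. J. Osborne. The renormalization group via statistical inference. *New J. Phys.*, 17:083005, 2015.

[5] M. C. Caro et al. Generalization in quantum machine learning from few training data. *Nat. Commun.*, 13:4919, 2022.

[6] S. Chen, J. de Dios Pont, J.-T. Hsieh, H.-Y. Huang, J. Lange, and J. Li. Predicting quantum channels over general product distributions. *arXiv:2409.03684*, 2024.

[7] D. L. Donoho, R. C. Liu, and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, 18(3), 1990.

[8] V. V. Fedorov. *Theory of Optimal Experiments*. Academic Press, 1972.

[9] P. Hausladen and W. K. Wootters. A "pretty good" measurement for distinguishing quantum states. *J. Mod. Opt.*, 41(12), 1994.

[10] H.-Y. Huang, M. Broughton, M. Mohseni, R. Babbush, S. Boixo, H. Neven, and J. R. McClean. Power of data in quantum machine learning. *Nat. Commun.*, 12:2631, 2021.

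[11] H.-Y. Huang, S. Chen, and J. Preskill. Learning to predict arbitrary quantum processes. *PRX Quantum*, 4:040337, 2023.

[12] H.-Y. Huang, R. Kueng, M. Broughton, M. Mohseni, R. Babbush, S. Boixo, H. Neven, J. R. McClean, and J. Preskill. Fundamental aspects of solving quantum problems with machine learning. Extended abstract.

[13] H.-Y. Huang, R. Kueng, and J. Preskill. Information-theoretic bounds on quantum advantage in machine learning. *Phys. Rev. Lett.*, 126:190505, 2021.

[14] S. Jerbi et al. Quantum machine learning beyond kernel methods. *Nat. Commun.*, 14:517, 2023.

[15] A. Juditsky and A. Nemirovski. Near-optimality of linear recovery from indirect observations. *Math. Stat. Learn.*, 1(2):171–225, 2018.

[16] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 12:363–366, 1960.

[17] J. M. Kübler, S. Buchholz, and B. Schölkopf. The inductive bias of quantum kernels. *arXiv:2106.03747*, 2021.

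[18] M. Neykov. Polynomial-time near-optimal estimation over certain type-2 convex bodies. *arXiv:2512.22714*, 2025.

[19] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[20] G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 49:237–323, 2012.

[21] M. Schuld. Supervised quantum machine learning models are kernel methods. *arXiv:2101.11020*, 2021.

[22] N. Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$. *Studia Math.*, 50:163–182, 1974.

[23] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27(5), 1999.

[24] T. Zhang. Leave-one-out bounds for kernel methods. *Neural Comput.*, 15(6), 2003.
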